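# Ringing of Spatio-Spectral Graph Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatio-Spectral Graph Neural Networks (S²GNNs) truncate the Laplacian spectrum and apply a window to suppress the resulting ringing. This remedy comes from Fourier analysis on the line. We ask whether it works on general graphs, and which window works best. We determine the worst-case ringing of band-limited filters on graphs of volume $N$, up to powers of $\log N$: it equals $\sqrt N$ times an explicit polynomial approximation error. Three sharp laws follow. First, every fixed window, however smooth, amplifies some $\pm1$ signal by $N^{1/2-o(1)}$, even on bounded-degree graphs with only two eigenvalues below the cutoff. Second, the Kaiser window suppresses ringing on all graphs once its shape parameter exceeds $\frac12\ln N$. At this threshold, it has the largest possible gain at every frequency simultaneously. Third, a passband that is flat on a fraction $\rho$ of the band costs ringing $N^{\sqrt\rho/2}$, and we give a window that attains this.

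## 1 Introduction

S²GNNs (Geisler et al., 2024) complement message passing with a learned filter on the Laplacian eigenvalues below a cutoff $\lambda_{\rm cut}$. The cutoff makes global propagation affordable, but it causes *ringing*: the response to a step leaves the range of the input. Geisler et al. (2024, §3.3) therefore multiply the filter by a window, and illustrate the benefit with a Tukey window on a path. On a path, classical Fourier analysis explains why smoothing the cutoff helps. The window, however, is deployed on arbitrary graphs.

**We ask how much a windowed filter can ring on a graph of given size.** Ringing is measured by the maximum-norm gain of the filter. The same quantity governs how far one node's output can move when all input features change slightly. For a window bounded by one, the elementary bound is $\sqrt N$, where the volume $N$ is the number of nodes if the graph is regular. Multiplier theorems that hold on all graphs require holomorphic filters, which cannot be band-limited (§4).

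**Our main result** is a two-sided formula for the worst-case ringing (§3.2). It involves the approximation error through which Geisler et al. compare S²GNNs with message passing.

**Window design on graphs** thereby becomes a problem with explicit solutions. Up to powers of $\log N$, the worst-case ringing is as follows.

| Window | Ringing |
|---|---|
| none, or a fixed Tukey window | $\sqrt N$ |
| Kaiser with shape parameter $\beta$ | $\max\{1,\sqrt N e^{-\beta}\}$ |
| best window equal to $1$ on $[0,\rho\lambda_{\rm cut}]$ | $N^{\sqrt\rho/2}$ |

In particular, a window must depend on the size of the graph. This remains necessary on unweighted graphs of bounded degree (§3.5).

## 2 Background

A graph has a symmetric adjacency matrix $A\in\mathbb R_{\ge0}^{n\times n}$, possibly with loops, and degrees $d_u=\sum_vA_{uv}>0$. We use $L=I-D^{-1}A$, as in the ringing experiment of Geisler et al. It is self-adjoint with respect to $\pi_u=d_u/\sum_vd_v$ and has eigenvalues $0=\lambda_1\le\dots\le\lambda_n\le2$. Conjugation by $D^{1/2}$ translates all results to the symmetric normalization.

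The *volume* of the graph is $1/\min_u\pi_u$. For simple graphs, it is at most twice the number of edges. Throughout, $N$ is an upper bound on the volume and
$$\gamma=\tfrac12\ln N .$$

**Ringing.** Let $\|\cdot\|_q$ denote the norm of $\ell^q(\pi)$ and its operator norm. Thus $\|g(L)\|_\infty$ is the largest absolute row sum of $g(L)$. If $g(0)=1$, the rows sum to one, and the largest overshoot on a $0/1$ signal is exactly $(\|g(L)\|_\infty-1)/2$. Since $\|f\|_q\le\|f\|_\infty\le N^{1/q}\|f\|_q$,
$$\|T\|_\infty\le N^{1/q}\|T\|_q,\qquad\text{and in particular}\qquad\|g(L)\|_\infty\le\sqrt N\,\sup|g|.\tag{1}$$

**Windows.** A *window* is a bounded function $W:[0,\infty)\to\mathbb R$ that vanishes on $[1,\infty)$. It may include the learned part of the filter. When the number of eigenvectors is fixed, the cutoff varies from graph to graph. We therefore define the worst-case ringing as
$$R_N(W)=\sup\big\{\|W(L/\lambda_{\rm cut})\|_\infty:\ \text{volume}\le N,\ \lambda_{\rm cut}>0\big\}.$$
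We call $W$ *admissible* if $|W(x)-W(0)|\le N^{-1/2}$ for $x\le N^{-2}$. Theorems 2 and 3 assume no other regularity.

Outside §3.5 and its proof, $C$ denotes absolute constants. In Theorems 2–4, $N$ exceeds an absolute constant. We write $I_0$, $J_0$ and $J_1$ for the usual Bessel functions.

## 3 Method

We first exhibit a window that works on every graph. We then characterize the ringing of all windows and derive the optimal designs. Proofs are in Appendix A.

### 3.1 Kaiser Windows Suppress Ringing on Every Graph

On a path, small eigenvalues are proportional to squared frequencies. In this variable, the Kaiser window (Kaiser & Schafer, 1980) reads
$$K_\beta(x)=\frac{I_0(\beta\sqrt{1-x})}{I_0(\beta)}\,\mathbb 1_{x<1}.$$

**Theorem 1.** *For all $\beta>0$,*
$$R_N(K_\beta)\le\sqrt N\;\frac{I_0(\max\{\beta-\gamma,0\})+3/2}{I_0(\beta)}.\tag{2}$$
*If $\beta\ge\gamma$ and $\hat g(x)=\int e^{-iyx}d\mu(y)$, then $R_N(\hat gK_\beta)$ is at most $\int e^{2|y|}d|\mu|(y)$ times the right-hand side. Both bounds also hold for magnetic Laplacians.*

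At $\beta=\gamma$, the bound is $O(\sqrt{\log N})$. At $\beta=a\gamma$ with fixed $a>1$, it tends to $\sqrt{a/(a-1)}$ as $N\to\infty$. The second statement covers the Gaussian basis functions of S²GNN filters, at a cost independent of $N$. The third covers their filters for directed graphs.

**Why Kaiser.** Up to a small remainder, $K_\beta$ is an average of heat kernels at complex times $\frac\beta2e^{i\psi}$, with weights proportional to $e^{-\beta(1-\cos\psi)}$. Such a heat kernel has maximum-norm gain at most $e^{\gamma(1-\cos\psi)}$. At $\beta=\gamma$, the two exponents cancel for every angle.

### 3.2 Approximation Theory: A Formula for the Ringing of Every Window

Let $E_p(W;S)$ be the uniform distance on $S$ from $W$ to the polynomials of degree less than $p$. Put
$$p=\lceil\gamma^2\rceil,\qquad\kappa=\Big(\frac{\gamma}{2p}\Big)^2,\qquad\mathcal E_N(W)=\sup_{b>0}E_p(W;[\kappa b,b]).$$
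Consider a spatio-spectral filter with fewer than $p$ hops and a free spectral part on $[0,2\kappa)$. Its best uniform error for the frequency response $W(b\lambda/2)$ is $E_p(W;[\kappa b,b])$. This is the type of error that underlies Theorem 4 of Geisler et al.

**Theorem 2.** *Every admissible window satisfies*
$$\frac{\sqrt N\,\mathcal E_N(W)}{C\gamma^{5}}\ \le\ R_N(W)\ \le\ C\gamma^4\big(1+\sqrt N\,\mathcal E_N(W)\big).$$

The supremum over all graphs thus reduces to an approximation problem in one variable. A window has polylogarithmic ringing if and only if all its dilates can be approximated to accuracy $N^{-1/2}$, up to a polylogarithmic factor.

### 3.3 No Window Passes More Than Kaiser's

Ringing can always be reduced by discarding most of the band. The next result says how much must be discarded.

**Theorem 3.** *Every admissible window satisfies, for all $x\in[0,1)$,*
$$|W(x)|\le C\gamma^7\,(1+R_N(W))\,N^{-(1-\sqrt{1-x})/2}\le C\gamma^7\,(1+R_N(W))\,K_\gamma(x).$$

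Among windows with polylogarithmic ringing, $K_\gamma$ is therefore maximal at all frequencies at once, up to polylogarithmic factors. The obvious safe choice is the truncated heat kernel $e^{-\gamma x}\mathbb 1_{x<1}$, whose ringing is at most $2$ by (1). The passband of $K_\gamma$ is asymptotically twice as wide.

Applying Theorem 3 to $K_\beta$ with $\beta\le\gamma$ and $x\to1$ gives $R_N(K_\beta)\ge\sqrt Ne^{-\beta}/(C\gamma^7)$. Hence the threshold $\beta=\frac12\ln N$ is sharp. For a fixed Tukey window, the choice $x=1-\gamma^{-2}$ gives ringing at least of order $\sqrt N/\gamma^{11}$.

### 3.4 The Price of a Flat Passband

The Tukey window leaves low frequencies untouched. We now keep this property and optimize the transition, which may depend on $N$. Define
$$\Phi_\rho(y)=I_0\Big(\gamma\sqrt{(1-y)(1-\rho/y)}\Big),\qquad F_\rho(x)=\frac{\int_x^1\Phi_\rho(y)\,dy/y}{\int_\rho^1\Phi_\rho(y)\,dy/y}\quad(\rho\le x\le1),$$
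with $F_\rho=1$ on $[0,\rho]$ and $F_\rho=0$ on $[1,\infty)$.

**Theorem 4.** *Let $1/N\le\rho<1$. Every window $W$ that equals $1$ on $[0,\rho]$ satisfies*
$$R_N(W)\ge\frac{N^{\sqrt\rho/2}}{C\gamma^{10}},\qquad\text{while}\qquad R_N(F_\rho)\le C\gamma^{14}N^{\sqrt\rho/2}.$$

For example, keeping the lowest quarter of the band flat costs $N^{1/4+o(1)}$. On cycles, de la Vallée Poussin kernels achieve the same specification with bounded ringing.

### 3.5 Sparse Graphs with Two Clusters

The lower bounds above use weighted graphs and a varying cutoff. The failure of fixed windows needs neither.

**Theorem 5.** *Let $0<\lambda<\lambda_{\rm cut}<1$ and $\varepsilon>0$, and put*
$$s=\operatorname{arcosh}\frac1{1-\lambda_{\rm cut}},\qquad\sigma=\operatorname{arcosh}\frac{1-\lambda}{1-\lambda_{\rm cut}},\qquad\alpha=\frac{s-\sigma}{2s}.$$
*There are $c>0$ and connected simple graphs of bounded degree and arbitrarily large order $n$, with $\lambda_2\in[\lambda-\varepsilon,\lambda]$ and $\lambda_3\ge\lambda_{\rm cut}$, each carrying a signal $\chi\in\{\pm1\}^n$ such that*
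$$\|g(L)\chi\|_\infty\ge c\,|g(\lambda_2)|\,n^{\alpha-\varepsilon}$$
*for every filter $g$ that vanishes on $[\lambda_{\rm cut},2]$.*

The signal $\chi$ labels two clusters, and the filter may be chosen after seeing the graph.

**Fixed windows fail.** Suppose that $g$ vanishes on $[\lambda_{\rm cut},2]$, and is continuous and not identically zero on $(0,\lambda_{\rm cut})$. Lower $\lambda_{\rm cut}$ to the end of its support, and take $\lambda$ close to that point with $g(\lambda)\ne0$. Then $\alpha$ is arbitrarily close to $\frac12$, so $g$ does not improve the exponent in (1).

**Kaiser remains nearly optimal.** With $x=\lambda/\lambda_{\rm cut}$, we have $\sinh(\sigma/2)=\sqrt{1-x}\,\sinh(s/2)$. Concavity of $\operatorname{arsinh}$ gives
$$\alpha\ge\frac{\tanh(s/2)}{s/2}\cdot\frac{1-\sqrt{1-x}}2 .$$
For $\lambda_{\rm cut}=0.05$, which Geisler et al. use repeatedly, this exceeds 99% of the exponent in Theorem 3.

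## 4 Related Work

**Ringing and stability of graph filters.** Damping factors for Chebyshev expansions (Weiße et al., 2006) reduce oscillations of the frequency response. The ringing studied here occurs in the node domain. Standard stability bounds for spectral GNNs use Euclidean norms (Gama et al., 2020; Martirosyan et al., 2026), in which a bounded filter has bounded gain.

**Spectral multipliers.** Under volume doubling and Gaussian heat kernel bounds, finite smoothness controls the norm of a filter (Duong et al., 2002; Alexopoulos, 2004). On noncompact symmetric spaces and regular trees, holomorphy is necessary (Clerc & Stein, 1974; Cowling et al., 1998). The qualitative failure of fixed windows is a finite counterpart of that fact. Without geometric assumptions, Carbonaro & Dragičević (2017) prove the $\ell^q$ multiplier theorem with the optimal sector of holomorphy. It excludes all nontrivial band-limited filters. Theorem 2 covers these filters, tracks the size of the graph, and is two-sided. We know of no earlier characterization of this kind, nor of the optimality results in Theorems 3 and 4.

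**Tools.** Lemma 1 follows from the sector of contractivity of symmetric semigroups, due to Liskevich & Perelmuter (1995) and, without positivity, to Kriegler (2011). We include a short proof for graphs. Integrating successive polynomial approximants against a resolvent follows the idea of Dyn'kin's (1975) functional calculus. Montanaro & Shao (2024) realize approximation errors as corner entries of functions of tridiagonal matrices. Our lower bound combines their idea with the inverse-decay argument of Demko et al. (1984), and turns the matrix into a graph that amplifies this entry by nearly $\sqrt N$.

## 5 Discussion

On general graphs, a smooth cutoff does not prevent ringing. The window must decay across the band at a rate tied to the logarithm of the volume, and the Kaiser window has the slowest admissible decay. Using $K_\beta$ with $\beta=\ln N$ requires no additional eigenvectors or message passing. It bounds the maximum-norm gain of the window by $\sqrt2+o(1)$ on every graph, including directed graphs represented by a magnetic Laplacian.

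# Appendix

## A Proofs

### A.1 Proof of Theorem 1

In this subsection, $L=I-D^{-1}(A\odot\Omega)$ may be magnetic, with $|\Omega_{uv}|=1$ and $\Omega_{vu}=\overline{\Omega_{uv}}$. It is still self-adjoint on $\ell^2(\pi)$ with spectrum in $[0,2]$, so (1) holds.

**Lemma 1.** *For $t\ge0$ and $|\psi|\le\pi/2$, we have $\|\exp(-te^{i\psi}L)\|_\infty\le e^{\gamma(1-\cos\psi)}$.*

*Proof.* By continuity, assume $\psi\neq0$. Put $\eta=\cos\psi$ and $q=2/(1-\eta)$. By (1), it suffices to prove contractivity on $\ell^q(\pi)$. Along the flow $\dot f=-e^{i\psi}Lf$,
$$\frac{d}{dt}\sum_ud_u|f_u|^q=-\frac q2\sum_{u,v}A_{uv}\operatorname{Re}\big[e^{i\psi}\Gamma(f_u,\Omega_{uv}f_v)\big],$$
where $\Gamma(x,y)=(x-y)(\bar x|x|^{q-2}-\bar y|y|^{q-2})$. For $xy\ne0$, write $e^a=|x/y|^{q/2}$ and $\varphi=\arg(y/x)$. Then
$$\Gamma(x,y)=2|xy|^{q/2}\big(\cosh a-\cosh(\eta a+i\varphi)\big).$$
By Cauchy–Schwarz and $|\sinh\eta a|\le\eta|\sinh a|$,
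$$\operatorname{Re}\big[e^{i\psi}\cosh(\eta a+i\varphi)\big]\le\sqrt{\eta^2\cosh^2\eta a+(1-\eta^2)\sinh^2\eta a}=\sqrt{\eta^2+\sinh^2\eta a}\le\eta\cosh a.$$
Hence $\operatorname{Re}[e^{i\psi}\Gamma]\ge0$, and the norm does not increase. ∎

Expanding the exponentials in power series gives, for real $x$,
$$I_0(\beta\sqrt{1-x})=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\beta\cos\psi}\exp\Big(-\frac\beta2e^{i\psi}x\Big)\,d\psi .$$
Let $H(x)$ be the contribution of $|\psi|\le\pi/2$. The integrand has modulus $e^{\beta(1-x/2)\cos\psi}$. Thus the omitted part is at most $\frac12$ in modulus for $0\le x\le2$, and $|H(x)|\le\frac12$ for $x\ge2$. For $x\ge1$, the left-hand side is $J_0(\beta\sqrt{x-1})\in[-1,1]$. Consequently,
$$|I_0(\beta)K_\beta(x)-H(x)|\le\tfrac32\qquad(x\ge0).$$
Apply Lemma 1 to $H$ and (1) to the remainder:
$$I_0(\beta)\,\|K_\beta(L/\lambda_{\rm cut})\|_\infty\le\sqrt N\Big(\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{(\beta-\gamma)\cos\psi}d\psi+\frac32\Big).$$
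This proves (2).

Multiplication by $e^{-iyx}$ preserves the modulus of the remainder and changes the complex time to $\tau=\frac\beta2e^{i\psi}+iy$. We have
$$\cos\arg\tau\ge\frac{\cos\psi}{1+2|y|/\beta}\ge\cos\psi-\frac{2|y|}\beta .$$
For $\beta\ge\gamma$, the bound of Lemma 1 therefore grows by a factor of at most $e^{2|y|}$. Integrating over $\mu$ finishes the proof. ∎

### A.2 Proof of Theorem 2

**Lower bound.** We use the classical dual formula
$$E_p(W;S)=\sup\Big|\sum_{i=0}^p\mu_iW(x_i)\Big|.\tag{3}$$
The supremum is over distinct $x_0,\dots,x_p\in S$, with $\mu_i\propto\prod_{j\ne i}(x_i-x_j)^{-1}$ and $\sum|\mu_i|=1$. These weights annihilate polynomials of degree less than $p$. The formula is linear programming duality when $|S|=p+1$. It extends to any bounded $W$ on an interval by Helly's theorem.

Fix such points in $[\kappa b,b]$, and put $y_i=x_i/b$ and $g(y)=W(by)$. Let $\phi_0=1,\phi_1,\dots,\phi_p$ be the orthonormal polynomials of the measure $\sum|\mu_i|\delta_{y_i}$. Let $B$ be the matrix of multiplication by $y$ in this basis. It is symmetric and tridiagonal, with spectrum in $[\kappa,1]$. Choose the signs of the $\phi_j$ so that its off-diagonal entries are nonpositive.

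The function $y_i\mapsto\operatorname{sign}\mu_i$ has unit norm and is orthogonal to all polynomials of degree less than $p$. It thus equals $\pm\phi_p$, and
$$|g(B)_{0p}|=\Big|\sum_i\mu_iW(x_i)\Big|.\tag{4}$$

We now turn $B$ into a graph. Let $e_p$ be the last basis vector, and set
$$\eta=\frac3{\kappa\sqrt N},\qquad v=e_p+\eta\mathbf 1,\qquad h=B^{-1}v .$$
Since $I-B$ is entrywise nonnegative, $B^{-1}=\sum_j(I-B)^j\ge I$ entrywise. Hence $h_j\ge\eta$ for all $j$, and $h_p\ge1$. For large $N$, also $\sum_jh_j^2\le4/\kappa^2$.

To bound $h_0$, let $T_p$ be the Chebyshev polynomial and put
$$Q(y)=T_p\Big(\frac{1+\kappa-2y}{1-\kappa}\Big)\Big/\,T_p\Big(\frac{1+\kappa}{1-\kappa}\Big).$$
The denominator is $\cosh(2p\operatorname{artanh}\sqrt\kappa)\ge\cosh\gamma\ge\sqrt N/2$. The polynomial $(1-Q(y))/y$ has degree $p-1$, so its value at $B$ has a zero in position $(0,p)$. Therefore $(B^{-1})_{0p}=(B^{-1}Q(B))_{0p}\le2/(\kappa\sqrt N)$, and
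$$h_0\le\frac2{\kappa\sqrt N}+\frac{\eta\sqrt{p+1}}\kappa\le\frac{C\gamma^5}{\sqrt N}.$$

Take nodes $(j,\pm)$ for $0\le j\le p$, with weights
$$A_{(i,\pm),(j,\pm)}=h_i(I-B)_{ij}h_j+\tfrac12\delta_{ij}h_jv_j,\qquad A_{(j,+),(j,-)}=\tfrac12h_jv_j .$$
Because $Bh=v$, node $(j,\pm)$ has degree $h_j^2$. The volume is therefore at most $8/(\kappa\eta)^2\le N$.

On signals that are odd under exchanging $+$ and $-$, the Laplacian acts as $\operatorname{diag}(h)^{-1}B\operatorname{diag}(h)$. Apply $g(L)$ to the signal that is $\pm1$ at $(p,\pm)$ and zero elsewhere. The output at $(0,+)$ is $g(B)_{0p}h_p/h_0$. By (3) and (4), the lower bound follows.

**Upper bound.** Write $r=1+1/\gamma$. We split $W$ into polynomial pieces and bound each piece by a contour integral.

**Lemma 2.** *Let $W$ be admissible, let $\delta=\mathcal E_N(W)+N^{-1/2}$, and let $c_*\in[1,r)$. There are $m\le C\gamma^2$ polynomials $P_1,\dots,P_m$ such that, with $c_i=c_*r^{i-m}$,*
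$$|P_i(c_i(1-\zeta^2))|\le C\delta\,e^{\gamma|\operatorname{Re}\zeta|}\qquad(\zeta\in\mathbb C,\ |\zeta|\le2),\tag{5}$$
$$\Big|W(x)-\sum_{i=1}^mP_i(x)\mathbb 1_{x<tc_i}\Big|\le\delta\qquad(x\ge0,\ 2\le t\le3).\tag{6}$$

*Proof.* Take $m$ minimal with $c_0/\kappa\le N^{-2}$. For $0\le i\le m$, choose $Q_i$ of degree less than $p$ with $|W-Q_i|\le\delta$ on $[c_i,c_i/\kappa]$. We may take $Q_0=W(0)$, which works on all of $[0,c_0/\kappa]$, and $Q_m=0$, which works on all of $[c_m,\infty)$. Put $P_i=Q_{i-1}-Q_i$.

The sum in (6) telescopes to $Q_j(x)$, where $j$ is the number of indices $1\le i\le m$ with $tc_i\le x$. Since $tr\le1/\kappa$, the point $x$ lies in the range where $Q_j$ approximates $W$. This proves (6).

Next, $|P_i|\le2\delta$ on $[c_i,c_i(1+\Lambda^2)]$, where $\Lambda^2=1/(\kappa r)-1$. By Bernstein's growth inequality, a polynomial of degree at most $p$ that is bounded by $1$ on $[-1,1]$ has modulus at most $e^{p|\operatorname{Re}w|}$ at $\cosh w$. Map our interval affinely onto $[-1,1]$, sending $c_i$ to $1$. The point $c_i(1-\zeta^2)$ goes to $\cosh w$ with $w=2\operatorname{arsinh}(\zeta/\Lambda)$. Since $2p/\Lambda=\gamma+O(1)$ and $p/\Lambda^3=O(1)$, we have $pw=\gamma\zeta+O(1)$ for $|\zeta|\le2$. This proves (5). ∎

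**Lemma 3.** *Let $t=1+r^2$, and let $P$ be a polynomial with $|P(1-\zeta^2)|\le e^{\gamma|\operatorname{Re}\zeta|}$ for $|\zeta|\le2$. Every positive multiple $M$ of $L$ satisfies $\|(P\mathbb 1_{[0,t)})(M)\|_\infty\le C\gamma^2\sqrt N$.*

*Proof.* The circle $z=1-r^2e^{-2i\psi}$, $|\psi|\le\pi/2$, encloses $[0,t)$ and passes through $t$. On it,
$$\operatorname{Re}(e^{i\psi}z)=-(r^2-1)\cos\psi\le-\frac{2\cos\psi}\gamma .$$
For $|\psi|<\pi/2$, we thus have $(M-z)^{-1}=e^{i\psi}\int_0^\infty\exp(-\tau e^{i\psi}(M-z))\,d\tau$. Lemma 1 gives
$$\|(M-z)^{-1}\|_\infty\le\frac{\gamma\,e^{\gamma(1-\cos\psi)}}{2\cos\psi}.\tag{7}$$

By Cauchy's estimate on discs of radius $1/\gamma$, the derivative of $\zeta\mapsto P(1-\zeta^2)$ is at most $e\gamma\,e^{\gamma|\operatorname{Re}\zeta|}$ in modulus on $|\zeta|=r$. Integrate it along this circle from $re^{-i\psi}$ to the nearer of $\pm ir$. This yields
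$$|P(z)-P(t)|\le C\gamma\cos\psi\;e^{\gamma\cos\psi}.\tag{8}$$

For every $\lambda\ge0$, including $\lambda=t$,
$$(P(\lambda)-P(t))\mathbb 1_{\lambda<t}=\frac1{2\pi i}\oint\frac{P(z)-P(t)}{z-\lambda}\,dz .$$
By (7) and (8), this function of $M$ has norm at most $C\gamma^2e^\gamma$. Since $|P(t)|\le1$, the remaining term $P(t)\mathbb 1_{[0,t)}(M)$ has norm at most $\sqrt N$ by (1). ∎

Use (6) with $t=1+r^2$. Apply Lemma 3 to each rescaled piece, with $M=L/(c_i\lambda_{\rm cut})$, and apply (1) to the remainder. We obtain $R_N(W)\le C\gamma^4\sqrt N\,\delta$, as claimed. ∎

### A.3 Proof of Theorem 3

Use Lemma 2 with $c_*=1$ and $t=2$. If $0\le x<\min\{1,2c_i\}$, then $x=c_i(1-\zeta^2)$ with $|\zeta|\le1$. Since $c_i\le1$, we also have $|\operatorname{Re}\zeta|\le\sqrt{1-x}$. By (5) and (6),
$$|W(x)|\le C\gamma^2\delta\,e^{\gamma\sqrt{1-x}}.$$
The lower bound of Theorem 2 gives $\delta\le C\gamma^5(1+R_N(W))e^{-\gamma}$, which proves the first inequality. The second holds because $e^{-y}I_0(y)$ decreases on $[0,\infty)$. ∎

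### A.4 Proof of Theorem 4

**Lower bound.** Put $a=\rho/r$ and $U(x)=W(x)-W(rx)$. Then $U$ is admissible, vanishes outside $(a,1)$, and satisfies $\mathcal E_N(U)\le2\mathcal E_N(W)$. Since $R_N(W)\ge W(0)=1$, Theorem 2 gives
$$\delta:=\mathcal E_N(U)+N^{-1/2}\le C\gamma^5R_N(W)e^{-\gamma}.\tag{9}$$
We will show that
$$|U(x)|\le C\gamma^3\delta\,e^{\gamma(1-\sqrt\rho)}\qquad(\rho\le x<1).\tag{10}$$
The sum $1=\sum_{j\ge0}U(\rho r^j)$ has at most $C\gamma^2$ nonzero terms, so (9) and (10) imply the lower bound.

*A holomorphic weight.* Let $w(z)=(1-z)(1-a/z)$. For $z=\sqrt a\,e^{u+i\theta}$ with $0<|\theta|<\pi/2$, direct expansion gives
$$\operatorname{Re}w+\frac{(\operatorname{Im}w)^2}{4\sin^2\theta}-\sin^2\theta=(\sqrt a\cosh u-\cos\theta)^2\ge0 .$$
If $\sqrt w=\xi+i\xi'$, the left-hand side equals $(\xi^2-\sin^2\theta)(1+\xi'^2/\sin^2\theta)$. Thus the principal root satisfies $\operatorname{Re}\sqrt w\ge|\sin\theta|$. It follows that $\omega=e^{-\gamma\sqrt w}$ is holomorphic on the right half-plane slit along $\Sigma=(0,a]\cup[1,\infty)$, and that
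$$|\omega(z)|\le e^{-\gamma|\sin\arg z|}.\tag{11}$$

*Cauchy's formula.* Fix $x\in[\rho,1)$. Apply Lemma 2 to $U$ with $t=2$, choosing $c_*$ so that $x\in2c_*r^{\mathbb Z+1/2}$. Write $S(y)=\sum_iP_i(y)\mathbb 1_{y<2c_i}$.

Apply Cauchy's formula to $P_i\omega$ on the disc $|z-c_i|<c_i$ slit along $\Sigma$. The boundary point $0$ contributes nothing, because $\omega$ is bounded. Summing over $i$ gives
$$2\pi i\,S(x)\omega(x)=\sum_i\oint_{|z-c_i|=c_i}\frac{P_i(z)\omega(z)}{z-x}\,dz+\int_{\Sigma\cap(0,3)}\frac{S(y)(\omega_+(y)-\omega_-(y))}{y-x}\,dy,$$
where $\omega_\pm$ are the boundary values from above and below.

On the $i$-th circle, $z=c_i(1-\zeta^2)$ with $|\zeta|=1$ and $|\operatorname{Re}\zeta|=|\sin\arg z|$. By (5) and (11), $|P_i\omega|\le C\delta$ there. Each circle has distance at least $x/(4\gamma)\ge1/(4\gamma N)$ from $x$, so $\oint|dz|/|z-x|\le C\gamma$. The circles contribute at most $C\gamma^3\delta$ in total.

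On $\Sigma$, we have $|S|\le\delta$ by (6), and $|\omega_+-\omega_-|\le2\gamma\sqrt{|w|}$. The slits therefore contribute at most
$$2\gamma\delta\Big(\int_0^a\frac{dy}{\sqrt{y(a-y)}}+\int_1^3\frac{dy}{\sqrt{y-1}}\Big)\le C\gamma\delta .$$
Finally, $|U(x)-S(x)|\le\delta$ and $\sqrt{w(x)}\le1-\sqrt a\le1-\sqrt\rho+1/\gamma$. This proves (10).

**Upper bound.** If $1-\sqrt\rho\le1/\gamma$, the claim follows from (1), since $0\le F_\rho\le1$. Otherwise, let $Z=\int_\rho^1\Phi_\rho(y)\,dy/y$. For $y=\sqrt\rho\,e^u$ with $|u|\le1/\gamma$, we have $y\in[\rho,1]$ and
$$\sqrt{(1-y)(1-\rho/y)}\ge1-\sqrt\rho-2/\gamma .$$
Using $I_0(v)\ge e^v/(C\sqrt\gamma)$ for $0\le v\le\gamma$, we get
$$Z\ge e^{\gamma(1-\sqrt\rho)}/(C\gamma^{3/2}).\tag{12}$$

Next we write $\Phi_\rho$ as a mixture of Kaiser windows. For $a,b,T>0$,
$$I_0\big(\sqrt{(b^2-a^2)T}\big)=I_0(b\sqrt T)-\int_0^TI_0(b\sqrt{T-\tau})\,\frac{aJ_1(a\sqrt\tau)}{2\sqrt\tau}\,d\tau .$$
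Indeed, both sides have the Laplace transform $z^{-1}e^{(b^2-a^2)/(4z)}$ in $T$. Take $a=\gamma\sqrt\rho$, $b=\gamma\sqrt y$ and $T=1/y-1$. Put $\tilde K=I_0(\gamma)K_\gamma$ and $T_*=1/(\kappa\rho)$. Since $|\Phi_\rho|\le1$ on $(0,\rho]$, we obtain for all $y\ge\kappa\rho$
$$\Big|\Phi_\rho(y)\mathbb 1_{[\rho,1)}(y)-\tilde K(y)+\int_0^{T_*}\tilde K((1+\tau)y)\,\frac{aJ_1(a\sqrt\tau)}{2\sqrt\tau}\,d\tau\Big|\le1 .$$
As $|J_1|\le1$, this mixture has total variation at most $1+a\sqrt{T_*}=1+2p$. Theorems 1 and 2 give $\mathcal E_N(\tilde K)\le C\gamma^5$, and this bound is invariant under dilations.

For $x\ge\kappa\rho$,
$$Z\,F_\rho(x)=\int_1^{T_*}(\Phi_\rho\mathbb 1_{[\rho,1)})(\tau x)\,\frac{d\tau}\tau .$$
Every interval in the definition of $\mathcal E_N$ lies either in $[\kappa\rho,\infty)$ or in $[0,\rho]$, where $F_\rho$ is constant. Applying the functionals (3) under the integrals therefore gives
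$$\mathcal E_N(F_\rho)\le\frac{\ln T_*}Z\big((1+2p)\,C\gamma^5+1\big)\le\frac{C\gamma^8}Z .$$
Theorem 2 and (12) finish the proof. ∎

### A.5 Proof of Theorem 5

**Construction.** Fix $s<s_1<s_2$ and an integer $M$ so large that
$$e^{2s_1}\big[\tfrac M{M+1},\tfrac{M+1}M\big]\subset[e^{2s},e^{2s_2}].$$
Let $\nu_j$ be the largest power of two not exceeding $e^{2s_1j}$, and let $b_j=\lceil Me^{2s_1j}/\nu_j\rceil\le2M$. Take layers $V_j=\mathbb Z/(2M\nu_j)$ for $0\le j\le\ell$. For $j\ge1$, join each $v\in V_j$ to the residues of $v+1,\dots,v+b_j$ in $V_{j-1}$.

These bipartite graphs are biregular, with edge counts in $2M^2e^{2s_1j}[1,1+1/M]$. Hence the fraction $\theta_j$ of edges at a node of $V_j$ that lead to $V_{j+1}$ satisfies
$$\theta_0=1,\qquad\frac{e^s}{2\cosh s}\le\theta_j\le\bar\theta:=\frac{e^{s_2}}{2\cosh s_2}\quad(1\le j<\ell).\tag{13}$$

We use the following consequence of Cook et al. (2018, Theorem 1.1). There is an absolute $C_0$ such that, for every $d\ge1$ and every sufficiently large even order, some $d$-regular simple graph has all nontrivial adjacency eigenvalues at most $C_0\sqrt d$ in modulus.

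Take two copies of the layered graph, marked $+$ and $-$. Fix a large integer $\Delta$ and put $\Delta'=\lfloor\lambda\Delta/2\rfloor$. Place the same $(\Delta-\Delta')$-regular expander on $V_\ell^+$ and $V_\ell^-$. Join these two sets by the bipartite double cover of a $\Delta'$-regular expander. We call $V_\ell^+\cup V_\ell^-$ the *core*.

The graph is simple, and it is connected for large $\Delta$. Its degrees are bounded independently of $\ell$. Let $\chi=\pm1$ on the two copies. Constants implicit in $O(\cdot)$ below do not depend on $\Delta$ or $\ell$.

**The third eigenvalue.** For positive $h$ and real $f$,
$$(f_u-f_v)^2\ge f_u^2(1-h_v/h_u)+f_v^2(1-h_u/h_v).$$
Take $h=e^{-sj}$ on layer $j$ and sum over the edges between consecutive layers. By (13), $\theta_je^{-s}+(1-\theta_j)e^s\le1/\cosh s=1-\lambda_{\rm cut}$. Thus
$$\sum_{\text{layer edges}}(f_u-f_v)^2\ge\lambda_{\rm cut}\sum_{u\notin\text{core}}d_uf_u^2-2Me^s\sum_{u\in\text{core}}f_u^2 .\tag{14}$$
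If $f$ sums to zero on each of $V_\ell^\pm$, the core edges contribute at least $(\Delta-2C_0\sqrt\Delta)\sum_{\rm core}f_u^2$. Core degrees are at most $\Delta+2M$. For large $\Delta$, the Rayleigh quotient is therefore at least $\lambda_{\rm cut}$ on a subspace of codimension two. Hence $\lambda_3\ge\lambda_{\rm cut}$.

**The second eigenvector.** Signals that are constant on layers and odd under exchanging the copies form an invariant subspace. Let $\mu$ be the lowest eigenvalue on it. By Perron–Frobenius, its eigenvector $f$ can be taken positive on the $+$ copy, with $f=1$ on $V_\ell^+$. The Rayleigh quotient of $\chi$ gives $\mu\le2\Delta'/\Delta\le\lambda$, so $\mu=\lambda_2$.

Let $X=\bigcup_{j<\ell}V_j^+$, and let $L_X$ be the principal submatrix of $L$ on $X$. By (14), its eigenvalues are at least $\lambda_{\rm cut}$. On $X$, we have $f=(L_X-\mu)^{-1}L_X\mathbf 1$, so
$$\sum_Xd_uf_u^2\le(1-\lambda/\lambda_{\rm cut})^{-2}\sum_Xd_u=O(|V_\ell|).$$
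Consequently, the sums $\sum_+d_uf_u$ and $\sum_+d_uf_u^2$ over the $+$ copy both equal $\Delta|V_\ell|(1+O(1/\Delta))$. Summing the eigenvalue equation over that copy gives $\mu\sum_+d_uf_u=2\Delta'|V_\ell|$. Therefore $\mu=\lambda+O(1/\Delta)$. Since $\chi$ is orthogonal to the constants,
$$g(L)\chi=g(\mu)\,\frac{\langle\chi,f\rangle_\pi}{\langle f,f\rangle_\pi}\,f=g(\mu)\,(1+O(1/\Delta))\,f.\tag{15}$$

**Growth along the layers.** Define $\sigma_2\in(0,s_2)$ by $\cosh\sigma_2=(1-\mu)\cosh s_2$. The sequence $\phi_j=e^{-s_2j}\sinh(\sigma_2j)$ solves
$$\bar\theta\,\phi_{j+1}+(1-\bar\theta)\phi_{j-1}=(1-\mu)\phi_j .$$
Its envelope $\tilde\phi_j=\max_{i\ge0}\phi_{j+i}$ is a maximum of solutions, so it satisfies this relation with "$\ge$". It is nonincreasing, and $\tilde\phi_0=\tilde\phi_1$. By (13), $(L-\mu)\tilde\phi\le0$ on $X$.

The matrix $(L_X-\mu)^{-1}$ is entrywise nonnegative, by its Neumann series in $(I-L_X)/(1-\mu)$. Comparing $f$ with $\tilde\phi/\tilde\phi_\ell$, which agrees with it on $V_\ell^+$, gives
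$$f|_{V_0^+}\ge\tilde\phi_0/\tilde\phi_\ell\ge2\phi_1e^{(s_2-\sigma_2)\ell}.$$
Since $n=O(e^{2s_2\ell})$, this is at least a constant times $n^{(s_2-\sigma_2)/(2s_2)}$. The exponent tends to $\alpha$ as $s_2\to s$ and $\Delta\to\infty$. Choose $s_2$, then $s_1$ and $M$, then $\Delta$, and let $\ell\to\infty$. The claim follows from (15). ∎

## B Limitations

Ringing is measured at the worst node and for the worst bounded signal. The results make no claim about typical nodes or the accuracy of trained models, and we report no experiments. The powers of $\log N$ in Theorems 2–4 are not optimized, so these theorems are informative asymptotically, whereas (2) is explicit for every $N$. Their lower bounds allow edge weights and a worst-case cutoff. For simple graphs at a prescribed cutoff, Theorem 5 gives the sharp exponent for fixed windows, but it recovers the exponent of Theorem 3 only up to the factor $\tanh(s/2)/(s/2)$.
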